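# Reflexivity and strong convergence of the prox-Tikhonov method under a weakly continuous duality mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prox-Tikhonov method and its regularization path are known to converge strongly to a zero of an accretive operator in reflexive Banach spaces with a weakly (sequentially) continuous duality mapping. We prove a converse. Every nonreflexive space with such a duality mapping has equivalent norms, arbitrarily close to the given one and again with a weakly continuous duality mapping, for which both diverge for some Lipschitz m-accretive operator with exactly one zero. The control sequences, subject to the usual conditions, may be prescribed in advance. In the Bergman space $L^1_a$ no renorming is needed. For smooth spaces whose bounded sequences satisfy an $\ell_1$-type identity, we also find a condition on the duality mapping that is necessary and sufficient for the convergence of all paths. This condition does not follow from the fixed point property, and it does not imply uniform Gâteaux differentiability.

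*2020 Mathematics Subject Classification.* 47H06, 47J25, 46B03, 46B10.

*Key words and phrases.* Accretive operator, prox-Tikhonov method, weakly continuous duality mapping, reflexivity, renorming, Bergman space.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A\subset E\times E$, with domain $D(A)$ and range $R(A)$, is *accretive* if
$$\|x_1-x_2\|\le\|x_1-x_2+\lambda(y_1-y_2)\|\quad\text{whenever } y_i\in Ax_i \text{ and } \lambda>0 .$$
Its resolvents $J_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive. If they are defined on all of $E$, then $A$ is *m-accretive*. This is the case for $A=I-T$ when $T:E\to E$ is nonexpansive. We are concerned with the problem
$$\text{(P)}\qquad\text{find } z\in E \text{ with } 0\in Az .$$
By *data* $(C,A,f)$ we mean a closed convex set $C$, an accretive operator $A$ with
$$A^{-1}0\ne\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A),$$
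and a contraction $f:C\to C$ with constant $\theta\in[0,1)$.

In Hilbert space the proximal point algorithm for (P) converges weakly [22], but it need not converge strongly [8]. The prox-Tikhonov method, developed by Lehdili and Moudafi [13], Xu [24], and Sahu and Yao [23], restores strong convergence. It reads
$$x_{n+1}=J_{r_n}(\alpha_nfx_n+(1-\alpha_n)x_n),\qquad x_1\in C, \tag{1.1}$$
with $\alpha_n\in(0,1)$ and $r_n>0$. For fixed $r>0$, the associated path is given by
$$v_t=J_r(tfv_t+(1-t)v_t),\qquad 0<t<1. \tag{1.2}$$
The usual control conditions are

(C1) $\alpha_n\to0$;  (C2) $\sum_n\alpha_n=\infty$;  (C3) $r_n\to r>0$.

Reich proved that $J_\lambda u$ converges strongly as $\lambda\to\infty$, for m-accretive $A$ with a zero, in reflexive spaces with a weakly continuous duality mapping [19] and in uniformly smooth spaces [20]. Jung [9] treated (1.1) in uniformly convex spaces with a weakly continuous duality mapping. He later weakened uniform convexity to reflexivity.

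**Theorem 1.1** ([10, Theorems 3.1 and 3.4])**.** *Let $E$ be reflexive with a weakly continuous duality mapping $\mathcal J_\varphi$. For all data, $v_t$ converges strongly as $t\to0$ to the unique $q\in A^{-1}0$ such that*
$$\langle q-fq,\mathcal J_\varphi(q-z)\rangle\le0\quad\text{for all } z\in A^{-1}0. \tag{1.3}$$
*If (C1)–(C3) hold and $x_{n+1}-x_n\rightharpoonup0$, then $x_n\to q$ as well.*

Can reflexivity be weakened in turn? It does not follow from the other hypothesis, and it is not needed to produce a zero, since one is assumed. A natural substitute is the fixed point property for nonexpansive self-maps of closed bounded convex sets. All reflexive spaces have this property by the recent preprint [17], and so do many nonreflexive ones [4, 5, 15].

The closest negative result that we know is linear. Fonf, Lin and Wojtaszczyk [7] showed that every nonreflexive space with a basis carries a power-bounded operator that is not mean ergodic. This gives divergent resolvents in some equivalent norm, but that norm need not be smooth or close to the given one.

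In this paper we show that reflexivity is exactly the isomorphic hypothesis that Theorem 1.1 requires. In every nonreflexive space with a weakly continuous duality mapping, an arbitrarily small change of norm preserves weak continuity and destroys both conclusions (Theorem 3.2). Neither separability nor a basis is assumed. For a fixed smooth norm satisfying the $\ell_1$-type condition (L) of Section 3, we then determine exactly when all paths converge (Theorem 3.4). The criterion fails in the Bergman space and for some norms on $\ell_1$ with the fixed point property. It holds for a norm on $\ell_1$ that is not uniformly Gâteaux differentiable.

## 2. Preliminaries and lemmas

A *gauge* is an increasing homeomorphism $\varphi$ of $[0,\infty)$. Put $\Phi(t)=\int_0^t\varphi$. The duality mapping $\mathcal J_\varphi$ is the subdifferential of $\Phi(\|\cdot\|)$, and we write $\mathcal J$ when $\varphi(t)=t$. In a smooth space these mappings are single-valued and norm-to-weak\* continuous, and (1.3) does not depend on $\varphi$.

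As in [10], weak continuity is meant sequentially: $\mathcal J_\varphi$ is single-valued, and $x_n\rightharpoonup x$ implies $\mathcal J_\varphi x_n\to\mathcal J_\varphi x$ weak\*. In that case, by [14] (see also [10, Lemma 2.1]),
$$\limsup_n\Phi(\|x_n+y\|)=\limsup_n\Phi(\|x_n\|)+\Phi(\|y\|)\quad\text{if } x_n\rightharpoonup0. \tag{2.1}$$
A space has the *Schur property* if its weakly convergent sequences converge in norm. A smooth space with this property has a weakly continuous duality mapping for every gauge. Standard facts of Banach space theory can be found in [1].

The first two lemmas collect known arguments. The proof of Lemma 2.1(i) is in the spirit of Bohnenblust [2].

**Lemma 2.1.** *Let $E$ have a weakly continuous duality mapping $\mathcal J_\varphi$.*

(i) *If $E$ lacks the Schur property, then $\varphi(t)=ct^{p-1}$ for some $c>0$ and $p\in(1,\infty)$.*

(ii) *If $E$ is not reflexive, then it contains an isomorphic copy of $\ell_1$.*

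*Proof.* (i) Take unit vectors $y$ and $x_n$ with $x_n\rightharpoonup0$. By (2.1),
$$\limsup_n\|ax_n+by\|=\Phi^{-1}(\Phi(a)+\Phi(b))\qquad(a,b\ge0).$$
The left side is positively homogeneous in $(a,b)$. Hence, for each $\lambda>0$, the continuous function $s\mapsto\Phi(\lambda\Phi^{-1}(s))$ is additive, and therefore linear. So $\Phi/\Phi(1)$ is multiplicative and equals $t^p$ for some $p$. Since $\varphi$ is a gauge, $p>1$.

(ii) If $E$ has the Schur property, apply Rosenthal's $\ell_1$ theorem. Otherwise (2.1) holds with $\Phi(t)=t^p$. Kalton and Werner [11, Section 3] proved that a separable space with this property and without a copy of $\ell_1$ embeds into an $\ell_p$-sum of finite-dimensional spaces, and so is reflexive. Apply this to a separable nonreflexive subspace of $E$. □

**Lemma 2.2.** *If $E$ contains a copy of $\ell_1$, then there are vectors $e_k\in E$ with*
$$(1-2^{-k})\sum_{i\ge k}|a_i|\le\Big\|\sum_{i\ge k}a_ie_i\Big\|\le\sum_{i\ge k}|a_i|\qquad(a\in\ell_1,\ k\ge1). \tag{2.2}$$
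*Moreover, there is a bounded linear operator $S:E\to\ell_2$ that maps $e_k$ to the $k$-th unit vector and maps weakly convergent sequences to norm convergent ones.*

*Proof.* The first assertion is James's distortion theorem in the form stated in [6]. The second is a standard device (compare [18]). Send $e_k$ to the $k$-th Rademacher function, and use the injectivity of $L_\infty[0,1]$ to extend this map to a bounded operator $U:E\to L_\infty$. Let $Sx$ be the sequence of Rademacher coefficients of $Ux$. Then $S$ factors through the inclusion $L_\infty\to L_2$, which is completely continuous by the Dunford–Pettis property of $L_\infty$. □

The next two lemmas hold for all data in any Banach space. For $z\in A^{-1}0$, nonexpansiveness gives
$$\|v_t-z\|\le\frac{\|fz-z\|}{1-\theta},\qquad\|x_n-z\|\le\max\Big\{\|x_1-z\|,\frac{\|fz-z\|}{1-\theta}\Big\}.$$
We also use the elementary fact that $a_n\to0$ whenever $0\le a_{n+1}\le(1-\beta_n)a_n+o(\beta_n)$ with $\beta_n\in(0,1)$ and $\sum\beta_n=\infty$.

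The regularity hypothesis of Theorem 1.1 is always satisfied, so our examples will satisfy it too. For the iterates of a single resolvent, this goes back to Reich and Shafrir [21].

**Lemma 2.3.** *Under (C1) and (C3), $\|x_{n+1}-x_n\|\to0$.*

*Proof.* By (1.1) there are $w_n\in Ax_{n+1}$ with $rw_n=x_n-x_{n+1}+o(1)$. For fixed $k\ge1$, accretivity with $\lambda=r/2$ gives
$$2\|x_{n+k+1}-x_{n+1}\|\le\|(x_{n+k+1}-x_n)+(x_{n+k}-x_{n+1})\|+o(1).$$
Thus $d_k=\limsup_n\|x_{n+k}-x_n\|$ satisfies $2d_k\le d_{k+1}+d_{k-1}$ and $d_0=0$. Hence $d_k\ge kd_1$. Since $\{d_k\}$ is bounded, $d_1=0$. □

**Lemma 2.4.** *Let $q\in A^{-1}0$.*

(i) *$v_t\to q$ as $t\to0$ if and only if $J_\lambda fq\to q$ as $\lambda\to\infty$.*

(ii) *Assume (C2), and let $\{x_n'\}$ be generated by (1.1), from any initial point, with the constant map $fq$ in place of $f$. If $x_n\to q$ or $f$ is constant, then $\|x_n-x_n'\|\to0$.*

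*Proof.* Equation (1.2) says that $v_t=J_{r/t}fv_t$. Hence $\|v_t-J_{r/t}fq\|\le\theta\|v_t-q\|$, which gives (i). Part (ii) follows from
$$\|x_{n+1}-x_{n+1}'\|\le(1-\alpha_n)\|x_n-x_n'\|+\alpha_n\|fx_n-fq\|. \qquad\square$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and write $\operatorname{Lim}$ for limits along it. Borrowing the word "type" from Krivine and Maurey [12], we call
$$\sigma(y)=\operatorname{Lim}_m\operatorname{Lim}_n\|z_m-z_n+y\|\qquad(y\in E)$$
the *difference type* of a bounded sequence $\{z_n\}$. It is convex and 1-Lipschitz, so
$$\sigma'(y)=\lim_{t\downarrow0}\frac{\sigma(ty)-\sigma(0)}t$$
exists and is sublinear in $y$. If $E$ is smooth, then
$$\sigma(0)\sigma'(y)=\lim_{t\downarrow0}\operatorname{Lim}_m\operatorname{Lim}_n\langle y,\mathcal J(z_m-z_n+ty)\rangle, \tag{2.3}$$
because the iterated limit is a subgradient at $t$ of the convex function $s\mapsto\sigma(sy)^2/2$.

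For every $w\in E$ we have $\sigma(0)\le2\operatorname{Lim}_n\|z_n-w\|$. If equality holds, we say that $\{z_n\}$ is *antipodal about $w$*.

**Lemma 2.5.** *Let $A$ be accretive, let $\lambda_n\to\infty$, and suppose that $z_n=J_{\lambda_n}u$ is defined and bounded. Then its difference type satisfies*
$$\sigma(0)\le\operatorname{Lim}_n\|z_n-w\|+\sigma'(u-w)\qquad\text{for all } w\in E.$$

*Proof.* We have $(u-z_n)/\lambda_n\in Az_n$. For $t>0$, accretivity with $\lambda=t\lambda_m/(1+t)$ gives
$$(1+t)\|z_m-z_n\|\le\Big\|z_m-z_n+t(u-w)+t(w-z_n)-\frac{t\lambda_m}{\lambda_n}(u-z_n)\Big\|.$$
Therefore $(1+t)\sigma(0)\le\sigma(t(u-w))+t\operatorname{Lim}_n\|z_n-w\|$. Subtract $\sigma(0)$, divide by $t$ and let $t\downarrow0$. □

## 3. Main results

We begin with a geometric obstruction to convergence. The operator is built from a map of the whole space into a union of rays, so no complemented subspace is needed.

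**Theorem 3.1.** *Suppose that a Banach space $E$ contains a bounded sequence, antipodal about some point, whose difference type satisfies $\sigma(0)>0$ and $\kappa:=\sigma'(u)>0$ for a unit vector $u$. Let $\{\alpha_n\}$ and $\{r_n\}$ satisfy (C1), (C2) and $\inf_nr_n>0$, and let $f:E\to E$ be a contraction.*

*Then there is a nonexpansive $T:E\to E$ with exactly one fixed point such that, for $A=I-T$, the path (1.2) has no strong limit as $t\to0$ and the sequence (1.1) has no strong limit for any $x_1$. If $f\equiv u$, the fixed point is $0$ and*
$$\limsup_{t\to0}\|v_t\|\ge\kappa,\qquad\limsup_{n\to\infty}\|x_n\|\ge\kappa. \tag{3.1}$$

*Proof.* Note that $\kappa\le1$. In Steps 1–4 we take $f\equiv u$.

**Step 1.** We choose scales and functionals. Define $s_1=0$ and
$$(1+r_n)s_{n+1}=(1-\alpha_n)s_n+\alpha_n.$$
Then $0\le s_n\le1$, and $s_n\to0$ by (C1) and $\inf r_n>0$. Put $\delta_1=\kappa$. For $k=2,3,\dots$, use (C2) to choose integers $n_k>m_k\ge k$, and then $\delta_k>0$, such that
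$$s_n\le\delta_{k-1}\ \ (n\ge m_k),\qquad\prod_{n=m_k}^{n_k-1}(1-\alpha_n)\le\frac1k,\qquad\delta_k\sum_{n=m_k}^{n_k-1}r_n\le\frac1k,\qquad\delta_k\le\frac{\delta_{k-1}}k. \tag{3.2}$$

Let the given sequence $\{z_n\}$ be antipodal about $w$, and put $c=\sigma(0)/2$. The unit vectors $e_n=(z_n-w)/\|z_n-w\|$ are defined for all $n$ in a member of $\mathcal U$. By convexity of $\sigma$,
$$\operatorname{Lim}_m\operatorname{Lim}_n\|e_m-e_n+tu\|=\sigma(ctu)/c\ge2+\kappa t\qquad(t\ge0).$$
Choosing each new index in an intersection of finitely many members of $\mathcal U$, we pass to a subsequence with
$$\|e_k-e_j+\delta_ku\|\ge2+(\kappa-\delta_k)\delta_k\qquad(k<j).$$
Let $g_{kj}$ be a functional of norm one that norms this vector. Each of $g_{kj}(e_k)$, $-g_{kj}(e_j)$ and $g_{kj}(u)$ is at most $1$, and $\delta_k\le\kappa$. Hence
$$g_{kj}(e_k)\ge1-\delta_k,\qquad-g_{kj}(e_j)\ge1-\delta_k,\qquad g_{kj}(u)\ge\kappa-\delta_k. \tag{3.3}$$

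**Step 2.** We define $T$. For $k<j$ let $h_{kj}=g_{kj}-3\delta_k$ and $h_{jk}=-h_{kj}$. Put
$$h_k(x)=\inf_{j\ne k}h_{kj}(x),\qquad Tx=\sum_{k\ge1}h_k(x)^+e_k .$$
Each $h_k$ is finite and 1-Lipschitz, and $h_k+h_j\le0$ for $j\ne k$. So at most one term of the sum is nonzero.

If $h_k(x)>0$ and $h_j(y)>0$ with $j\ne k$, then
$$\|Tx-Ty\|\le h_k(x)+h_j(y)\le h_{kj}(x)-h_{kj}(y)\le\|x-y\|.$$
In all other cases $Tx-Ty=(h_k(x)^+-h_k(y)^+)e_k$ for some $k$. Thus $T$ is nonexpansive. Moreover,
$$h_k(x)\le h_{k,k+1}(x)\le\|x\|-3\delta_k. \tag{3.4}$$
Hence $T0=0$ and $\|Tx\|<\|x\|$ for $x\ne0$, so $0$ is the only fixed point.

**Step 3.** We find quantities that $T$ can decrease only slightly. Let $\Sigma$ be the convex set of finitely supported sequences $a=(a_0,a_1,\dots)$ with $a_i\ge0$ and $\sum a_i\le1$. Put
$$\pi(a)=a_0u+\sum_{i\ge1}a_ie_i,\qquad L_k(a)=\kappa a_0+a_k-\sum_{i\ne0,k}a_i .$$
For $\|x\|\le1$, the sequence $b(x)=(0,h_1(x)^+,h_2(x)^+,\dots)$ lies in $\Sigma$, and $\pi(b(x))=Tx$. We claim that if $k\ge2$, $a\in\Sigma$, $a_0\le\delta_{k-1}$ and $x=\pi(a)$, then
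$$L_k(b(x))\ge h_k(x)\ge L_k(a)-4\delta_k. \tag{3.5}$$

If $h_j(x)>0$ for some $j\ne k$, then $L_k(b(x))=-h_j(x)\ge h_k(x)$. Otherwise $L_k(b(x))=h_k(x)^+$. This proves the first inequality. For the second we use (3.3). If $j>k$, then
$$h_{kj}(x)\ge(\kappa-\delta_k)a_0+(1-\delta_k)a_k-\sum_{i\ne0,k}a_i-3\delta_k\ge L_k(a)-4\delta_k .$$
If $j<k$, then $a_0\le\delta_j$, and
$$h_{kj}(x)\ge-a_0+(1-\delta_j)a_k-\sum_{i\ne0,k}a_i+3\delta_j\ge L_k(a)-2a_0+2\delta_j\ge L_k(a).$$

**Step 4.** We prove (3.1). By Lemma 2.4(ii) we may take $x_1=0$. Then $\|x_n\|\le1$ for all $n$, and (1.1) becomes
$$(1+r_n)x_{n+1}=(1-\alpha_n)x_n+\alpha_nu+r_nTx_{n+1}.$$
Let $\iota=(1,0,0,\dots)$. Define $a^1=0$ and
$$(1+r_n)a^{n+1}=(1-\alpha_n)a^n+\alpha_n\iota+r_nb(x_{n+1}).$$
By induction, $a^n\in\Sigma$, $\pi(a^n)=x_n$ and $a_0^n=s_n$. For $n\ge m_k$, apply $L_k$ to this recursion and use (3.5) with $a=a^{n+1}$. We obtain
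$$\kappa-L_k(a^{n+1})\le(1-\alpha_n)\big(\kappa-L_k(a^n)\big)+4r_n\delta_k .$$
Since $\kappa-L_k\le2$ on $\Sigma$, (3.2) gives $\kappa-L_k(a^{n_k})\le6/k$. By (3.4) and (3.5),
$$\|x_{n_k}\|\ge\kappa-6/k-4\delta_k\longrightarrow\kappa .$$

For the path, let $\lambda=1/\delta_{k-1}$ and $z=J_\lambda u$. Then $\|z\|\le1$ and $z=\pi(a)$, where $a=(\iota+\lambda b(z))/(1+\lambda)\in\Sigma$ and $a_0\le\delta_{k-1}$. Now (3.5) gives $L_k(a)\ge\kappa-4\lambda\delta_k\ge\kappa-4/k$. Hence $\|z\|\ge\kappa-4/k-4\delta_k$. Since $v_t=J_{r/t}u$, (3.1) follows.

**Step 5.** Let $f$ be any contraction, and let $q$ be the fixed point of $x\mapsto fx-u$. Replace $T$ by $x\mapsto q+T(x-q)$, whose only fixed point is $q$. We have
$$Av_t=\frac tr(fv_t-v_t),\qquad Ax_{n+1}=\frac{\alpha_n(fx_n-x_n)+x_n-x_{n+1}}{r_n}.$$
Since $A$ is continuous, a strong limit of the path or of the sequence would be a zero of $A$, hence equal to $q$. As $fq=q+u$, Lemma 2.4 would then contradict (3.1), translated by $q$. □

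We now create this obstruction without losing weak continuity of the duality mapping.

**Theorem 3.2.** *Let $E$ be a nonreflexive Banach space with a weakly continuous duality mapping $\mathcal J_\varphi$, and let $\varepsilon>0$. There is a norm $\|\cdot\|_\circ$ on $E$, with $\|x\|\le\|x\|_\circ\le(1+\varepsilon)\|x\|$, that has the following properties.*

(i) *Its duality mapping with the gauge $\varphi$ is weakly continuous.*

(ii) *For all control sequences satisfying (C1), (C2) and $\inf_nr_n>0$, and every contraction $f$ of $(E,\|\cdot\|_\circ)$, there is a Lipschitz m-accretive operator on $(E,\|\cdot\|_\circ)$ with exactly one zero for which neither (1.2) nor, for any $x_1$, (1.1) converges strongly.*

*Proof.* Take $p$ from Lemma 2.1(i), or $p=2$ if $E$ has the Schur property. By Lemma 2.1(ii), we can choose $\{e_k\}$ and $S$ as in Lemma 2.2. For $y=(y(k))_{k\ge1}\in\ell_2$, with positive and negative parts $y^\pm$, put
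$$H(y)=\Big(\sum_k4^{1-k}y(k)^2\Big)^{1/2}, \tag{3.6}$$
$$N(y)=\big(\|y^+\|_2^2+H(y)^2\big)^{1/2}+\big(\|y^-\|_2^2+H(y)^2\big)^{1/2}+H(y).$$
This is an equivalent norm on $\ell_2$, obtained by smoothing Bynum's norm $\|y^+\|_2+\|y^-\|_2$ [3]. The functions $\|y^\pm\|_2^2$ and $H^2$ are of class $C^1$, and $H$ vanishes only at $0$. Hence $N$ is $C^1$ away from $0$, and $G=N^p/p$ is $C^1$ on all of $\ell_2$. Define
$$\|x\|_\circ=\big(\|x\|^p+\eta^pN(Sx)^p\big)^{1/p},$$
where $\eta>0$ is so small that $\|x\|_\circ\le(1+\varepsilon)\|x\|$.

(i) The new norm is smooth, which settles the Schur case. Otherwise $\varphi(t)=ct^{p-1}$, and the new duality mapping is
$$x\mapsto\mathcal J_\varphi x+c\eta^pS^*\nabla G(Sx).$$
If $x_n\rightharpoonup x$, then $Sx_n\to Sx$, so the second term converges in norm.

(ii) Fix $t\ge0$, and let $\sigma$ be the difference type of $\{e_k\}$ in the original norm. Take four successive limits along $\mathcal U$ in
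$$\|e_k-e_l-e_m+e_n\|\le\|e_k-e_l+te_1\|+\|e_m-e_n+te_1\| .$$
By (2.2), we get $\sigma(te_1)\ge2$. Also $\|e_n\|\to1$, $N(Se_n)\to1$, and
$$\operatorname{Lim}_m\operatorname{Lim}_nN\big(S(e_m-e_n+te_1)\big)=\sqrt{1+2t^2}+\sqrt{1+t^2}+t\ge2+t .$$
Thus $\|e_n\|_\circ\to(1+\eta^p)^{1/p}$, and the difference type in the new norm satisfies
$$\sigma_\circ(te_1)\ge\big(2^p+\eta^p(2+t)^p\big)^{1/p}.$$
At $t=0$ the triangle inequality forces equality. So $\{e_k\}$ is antipodal about $0$ in the new norm, and $\sigma_\circ'(e_1)>0$. Apply Theorem 3.1 with $u=e_1/\|e_1\|_\circ$. □

**Corollary 3.3.** *Let $E$ have a weakly continuous duality mapping, and fix control sequences satisfying (C1)–(C3). The following are equivalent.*

(a) *$E$ is reflexive.*

(b) *In every equivalent norm with a weakly continuous duality mapping, the path (1.2) converges strongly for all data.*

(c) *In every such norm, the sequence (1.1) converges strongly for all data.*

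*Proof.* Theorem 1.1 and Lemma 2.3 show that (a) implies (b) and (c). Theorem 3.2 gives both converses. □

We next keep the norm fixed and consider two conditions on a smooth space $E$.

(L) Every bounded sequence in $E$ is antipodal about some point of $E$.

(D) For every bounded sequence $\{z_n\}$ and every $y\in E$,
$$\lim_{t\downarrow0}\operatorname{Lim}_m\operatorname{Lim}_n\langle y,\mathcal J(z_m-z_n+ty)\rangle=0 .$$

Condition (L) is modelled on $\ell_1$, where a bounded sequence is antipodal about its coordinatewise limit along $\mathcal U$. Under (L), the obstruction in Theorem 3.1 is the only one.

**Theorem 3.4.** *Let $E$ be a smooth Banach space satisfying (L). The following are equivalent.*

(a) *$E$ satisfies (D).*

(b) *For all data, the path (1.2) converges strongly to a solution $q\in A^{-1}0$ of (1.3).*

(c) *$J_\lambda u$ converges strongly as $\lambda\to\infty$ whenever $u\in E$ and $A=I-T$, with $T:E\to E$ nonexpansive and having exactly one fixed point.*

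*Proof.* (a)⇒(b). Let $u\in C$ and $\lambda_n\to\infty$. The sequence $z_n=J_{\lambda_n}u$ is bounded, so it is antipodal about some $w$. Put $c=\operatorname{Lim}_n\|z_n-w\|$. If $c>0$, then (D) and (2.3) give $\sigma'\equiv0$, and Lemma 2.5 gives $2c\le c$, which is absurd. Hence a subsequence of $\{z_n\}$ converges to $w$, and $w\in C$.

Since $\|J_1z_n-z_n\|\le\|u-z_n\|/\lambda_n$, the point $w$ is a zero of $A$. For $z\in A^{-1}0$, accretivity gives $\langle z_n-u,\mathcal J(z_n-z)\rangle\le0$, and so
$$\langle w-u,\mathcal J(w-z)\rangle\le0. \tag{3.7}$$
If two zeros $w,w'$ have this property, adding their inequalities gives $\|w-w'\|^2\le0$. Therefore $Qu=\lim_{\lambda\to\infty}J_\lambda u$ exists.

The map $Q:C\to A^{-1}0$ is nonexpansive, so $Q\circ f$ has a fixed point $q$. By Lemma 2.4(i), $v_t\to q$, and (3.7) with $u=fq$ is (1.3).

(b)⇒(c). Take $f\equiv u$.

(c)⇒(a). If (D) fails, then by (2.3) some difference type has $\sigma(0)>0$ and $\sigma'(y)\ne0$ for some $y$. Since $\sigma'(y)+\sigma'(-y)\ge0$, there is a unit vector $u$ with $\sigma'(u)>0$. By (L), Theorem 3.1 applies and contradicts (c). □

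For control sequences of the kind used by Lions [16], the same criterion governs the iteration.

**Corollary 3.5.** *Let $E$ be smooth and satisfy (L). Let $r_n\equiv r$, and let $\{\alpha_n\}$ satisfy (C1), (C2) and $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$. Then (1.1) converges strongly for all data if and only if (D) holds.*

*Proof.* Necessity follows from Theorem 3.1, as above. For sufficiency, put $M=\sup_t\|fv_t-v_t\|$. By (1.2), $(1-\theta)t\|v_s-v_t\|\le M|s-t|$. Hence
$$\|x_{n+1}-v_{\alpha_{n+1}}\|\le(1-(1-\theta)\alpha_n)\|x_n-v_{\alpha_n}\|+o(\alpha_n).$$
So $\|x_n-v_{\alpha_n}\|\to0$, and Theorem 3.4 applies. □

**Example 3.6.** Let $L^1_a$ be the Bergman space of area-integrable holomorphic functions on the unit disc, regarded as a real Banach space. It is smooth, because its nonzero elements vanish only on null sets. A weakly null sequence in it is uniformly integrable and tends to $0$ pointwise, so it tends to $0$ in norm. Thus $L^1_a$ has a weakly continuous duality mapping for every gauge.

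By Montel's theorem, a bounded sequence $\{z_n\}$ has a locally uniform limit $w\in L^1_a$ along $\mathcal U$. Put $c=\operatorname{Lim}_n\|z_n-w\|$. Splitting the disc into a large compact subdisc and its complement gives
$$\operatorname{Lim}_n\|y\pm(z_n-w)\|=\|y\|+c .$$
Hence $\sigma(y)=2c+\|y\|$, and (L) holds. The normalized monomials have $c=1$, so (D) fails, and Theorem 3.1 applies with $\kappa=1$ for every unit vector $u$. With $f\equiv u$, it gives an operator whose only zero is $0$ and for which
$$\limsup_{t\to0}\|v_t\|=\limsup_{n\to\infty}\|x_n\|=\|u\| .$$
These are the largest values that nonexpansiveness of the resolvents allows.

Finally, we compare (D) with the fixed point property and with uniform Gâteaux differentiability.

**Theorem 3.7.** *There are equivalent smooth norms $\nu_\varepsilon$ $(\varepsilon\ge0)$ and $\mu$ on $\ell_1$, all satisfying (L) and having weakly continuous duality mappings, such that:*

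(i) *$\nu_\varepsilon$ satisfies (D) if and only if $\varepsilon=0$;*

(ii) *$\nu_\varepsilon$ has the fixed point property for $0\le\varepsilon<1/16$;*

(iii) *$\mu$ satisfies (D) and is not uniformly Gâteaux differentiable.*

*Proof.* Since $\ell_1$ has the Schur property, weak continuity follows from smoothness. Let
$$\rho(x)=\sum_{k\ge1}\Big(\sqrt{x(k)^2+4^{-k}}-2^{-k}\Big).$$
This function is even, convex, Lipschitz and Gâteaux differentiable on $\ell_1$, with derivative $0$ at the origin. Its $k$-th term lies between $|x(k)|-2^{-k}$ and $|x(k)|$. So the Minkowski functional $\nu_0$ of $\{\rho\le1\}$ is a smooth norm with $\nu_0\le\|\cdot\|_1\le2\nu_0$. With $H$ as in (3.6), put $\nu_\varepsilon=\nu_0+\varepsilon H$. This norm is smooth, and $H\le2\nu_\varepsilon$.

(i) Let $\{z_n\}$ be bounded, with coordinatewise limit $w\in\ell_1$ along $\mathcal U$. Put $c=\operatorname{Lim}_n\|z_n-w\|_1$. We may assume $c>0$. Separating finitely many coordinates from the rest gives
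$$\operatorname{Lim}_n\rho\big((y\pm(z_n-w))/\lambda\big)=\rho(y/\lambda)+c/\lambda\qquad(y\in\ell_1,\ \lambda>0).$$
Hence $\operatorname{Lim}_n\nu_0(z_n-w)=c$. Apply the formula twice, and note that $\lambda\rho(y/\lambda)$ is nonincreasing in $\lambda$. The difference type $\sigma_0$ for the norm $\nu_0$ then satisfies
$$2c\le\sigma_0(y)\le2c+2c\,\rho\big(y/(2c)\big).$$
So $\sigma_0(0)=2c$ and $\sigma_0'\equiv0$. Since $\operatorname{Lim}_nH(z_n-w)=0$, the difference type for $\nu_\varepsilon$ is $\sigma_\varepsilon=\sigma_0+\varepsilon H$. Thus $\{z_n\}$ is antipodal about $w$ and $\sigma_\varepsilon'=\varepsilon H$. This proves (L) and, by (2.3), (i).

(ii) Let $T$ be a $\nu_\varepsilon$-nonexpansive self-map of a closed convex set $K$ of diameter $d\in(0,\infty)$. Fix $u\in K$. For $A=I-T$, the contraction principle gives points $z_n=J_nu\in K$, and $z_n-Tz_n\to0$. Define $w$ and $c$ as in (i). If $c>0$, Lemma 2.5 gives
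$$c\le\varepsilon H(u-w)=\varepsilon\operatorname{Lim}_nH(u-z_n)\le2\varepsilon d .$$
In all cases, then, $\sigma_\varepsilon(0)=2c<d/4$. So the set
$$K'=\{x\in K:\operatorname{Lim}_n\nu_\varepsilon(x-z_n)\le d/4\}$$
contains some $z_m$. It is closed, convex and $T$-invariant, and its diameter is at most $d/2$. Repeating the argument gives nested nonempty closed invariant sets whose diameters tend to $0$. Their common point is fixed.

(iii) Let $\{e_k\}$ now be the unit vector basis of $\ell_1$, and let $Px=x-x(1)e_1$. Put
$$\Psi(a,b,s)=\tfrac12\Big(a+b+\sqrt{(a-b)^2+s^2}\Big),\qquad\mu(x)=\Psi\big(\nu_0(x),2H(x),H(Px)\big).$$
The function $\Psi$ is sublinear, and it is nondecreasing in each variable on $[0,\infty)^3$. Also $\Psi(a,b,0)=\max\{a,b\}$. Hence $\mu$ is an equivalent norm. For $x\ne0$ the expression under the root is positive, since $Px=0$ implies $\nu_0(x)<2H(x)$. As $H(Px)^2$ is differentiable, $\mu$ is smooth.

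In the notation of (i), $\operatorname{Lim}_n\mu(z_n-w)=c$, and the difference type for $\mu$ is $\Psi(\sigma_0(y),2H(y),H(Py))$. At $(2c,0,0)$ the function $\Psi$ has value $2c$ and gradient $(1,0,0)$. This gives (L) and (D).

Finally, for $t\ge0$,
$$\operatorname{Lim}_n\mu(te_1+e_n)=\max\{\tau(t),2t\},\qquad\text{where }\tau(t)=\operatorname{Lim}_n\nu_0(te_1+e_n).$$
The function $\tau$ is 1-Lipschitz and $\tau(0)=1$, so the maximum has a corner at some $t>0$. Uniform Gâteaux differentiability in the direction $e_1$ would make it differentiable there. □

**Remark 3.8.** (1) By Theorem 3.2 and Lemma 2.3, Theorems 3.1, 3.4 and 3.9 of Jung [10] and the theorem of Reich [19] become false if reflexivity is omitted. Adding conditions on the control sequences to (C1)–(C3) does not help. Our operator depends on those sequences and on $f$, but the norm does not.

(2) Theorems 3.1 and 3.7 show that the fixed point property cannot replace reflexivity in Theorem 1.1. Norms of this kind on $\ell_1$ are a known source of that property [4, 15]; the point here is that it coexists with divergence.

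(3) The change of norm in Theorem 3.2 cannot be avoided. In the nonreflexive spaces $(\ell_1,\nu_0)$ and $(\ell_1,\mu)$, all paths converge, and so do the sequences of Corollary 3.5. The second space satisfies neither of the two geometric hypotheses of Sahu and Yao [23], reflexivity and uniform Gâteaux differentiability.

(4) Under (L), condition (D) is necessary for (1.1) to converge for all data, whichever sequences satisfying (C1)–(C3) are used. We have proved its sufficiency only for the sequences of Corollary 3.5, and leave the general case open.
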